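\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}
\usepackage{tikz}
\usetikzlibrary{arrows}

\newcommand{\PO}{\ensuremath{\mathcal{P}_1}}
\newcommand{\PT}{\ensuremath{\mathcal{P}_2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ldir}{\ell^{\mathrm{dir}}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\toll}{\mathsf{toll}}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\renewcommand{\arraystretch}{1.3}

\title{How Long Must Windows Be to Approximate\\ Multi-Dimension Mean-Payoff Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Window objectives replace the limit average of a mean-payoff game by averages over at most $\ell$ consecutive steps. Suppose that a player can ensure lim-inf mean-payoff at least $0$ in every dimension, and accepts the threshold $-\eps$ on windows. We determine how large $\ell$ must be in the worst case. Let $n$ be the number of states, $W$ the largest absolute weight, and $\delta=\eps/W\le 1$. In one dimension, size $O(n/\delta)$ suffices. For $k\ge2$ dimensions, we show that $(i)$~size $O(n\,\delta^{-3}\log k)$ always suffices, and $(ii)$~this is optimal up to an absolute constant whenever $\delta\le1/112$ and $n\ge72\log k\log(1/\delta)$. For a fixed game and $\eps\to0$, we show that $(i)$~size $O(\eps^{-2})$ suffices, which is optimal for a game with six states, and $(ii)$~the hidden constant can be exponential in $k$, even with $O(k)$ states and weights in $\{-1,0,1\}$.
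\end{abstract}

\section{Introduction}

\noindent{\bf Mean-payoff games and windows.}
In a multi-dimension mean-payoff game, two players move a token along the edges of a finite graph labeled by integer vectors. Player~1 wants the long-run average to be non-negative in every dimension. This says nothing about any bounded period of time. Chatterjee, Doyen, Randour and Raskin~\cite{CDRR} therefore introduced \emph{window objectives}: from each position and in each dimension, the average must reach the threshold within $\ell$ steps. They proposed these objectives as conservative approximations of mean-payoff that come with a time guarantee.

\smallskip\noindent{\bf Quality of the approximation.}
Such an approximation is useful if windows of reasonable size lose little payoff. In one dimension they do~\cite[Lemma~2]{CDRR}. Player~1 has a memoryless optimal strategy, and a decomposition into cycles shows that windows of size $\lceil nW/\eps\rceil$ lose at most $\eps$. Here $n$ is the number of states and $W$ the largest absolute weight.

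That lemma is restricted to one dimension, and its proof does not extend, since optimal play in several dimensions needs infinite memory~\cite{VCDHRR}. For several dimensions, \cite{CDRR} shows that meeting the \emph{exact} threshold may require windows of non-primitive recursive size. This leaves open how far the approximation lemma can be carried to multiple dimensions: which window size is needed when a loss of $\eps$ is accepted?

\smallskip\noindent{\bf Our contributions.}
Consider games with $k$ dimensions in which player~1 can ensure lim-inf mean-payoff at least $0$ in all dimensions. Let $0<\eps\le W$ and $\delta=\eps/W$.
\begin{enumerate}
\item \emph{Bounds for all games} (Theorem~\ref{thm:cubic}). Our main result is a construction of games that need windows of size $\Omega(n\,\delta^{-3}\log k)$. It works for all $k\ge2$, $\delta\le1/112$ and $n\ge72\log k\log(1/\delta)$. We prove a matching upper bound for all games. Thus a second dimension raises the dependence on $1/\delta$ from linear to cubic, and all further dimensions cost only a logarithmic factor. In particular, polynomial windows suffice for inverse-polynomial relative error. The same proofs give tight bounds, in the same range, on the initial credit in multi-dimension energy games with a positive margin (Corollary~\ref{cor:margin}).

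\item \emph{Bounds for a fixed game} (Theorem~\ref{thm:quadratic}). No single game is cubic as $\eps\to0$: every game admits windows of size $O(\eps^{-2})$, and a game with six states and two dimensions needs this size. However, the cubic behavior can persist, up to logarithmic factors, until $\eps$ is exponentially small in the size of the game, even with weights in $\{-1,0,1\}$. So no bound of the form $\mathrm{poly}(n,k,W)\cdot\eps^{-\alpha}$ holds with $\alpha<3$.
\end{enumerate}
Table~\ref{tab} summarizes the bounds. The upper bounds hold in a strong sense: from the start of the play, \emph{every} infix of the stated size has average at least $-\eps$ in all dimensions at once. The lower bounds hold for the weaker, prefix-independent objective of~\cite{CDRR}, in which dimensions may close their windows at different times.

\begin{table}[tb]
\centering
\begin{tabular}{|l||c|c|}
\cline{2-3}
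\multicolumn{1}{c|}{} & ~one dimension~ & ~$k\ge2$ dimensions~\\
\hline
~worst game with $n$ states, relative error $\delta$~ & $\Theta(n/\delta)$ & ~{\boldmath$\Theta(n\,\delta^{-3}\log k)$} (Thm.~\ref{thm:cubic})~\\
\hline
~worst growth for a fixed game, $\eps\to0$~ & $\Theta(1/\eps)$ & {\boldmath$\Theta(\eps^{-2})$} (Thm.~\ref{thm:quadratic})\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Window size needed to come within $\eps=\delta W$ of an achievable mean-payoff threshold, for $\delta\le1/112$. The cubic lower bound assumes $n\ge72\log k\log(1/\delta)$. Bold entries are new.}
\label{tab}
\end{table}

\smallskip\noindent{\bf Related work.}
Window objectives have since been studied under partial observation~\cite{HPR}, in combination with other objectives~\cite{BHR}, and in stochastic models~\cite{BGR,DGG}. These works concern decision problems and memory. We know of no earlier superlinear lower bound in $1/\eps$ on the window size.

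Velner et al.~\cite{VCDHRR} solved multi-dimension mean-payoff games and related them to energy games. The bounds for energy and bounding games of Jurdzi\'nski, Lazi\'c and Schmitz~\cite{JLS} and Colcombet et al.~\cite{CJLS} can be applied after shifting the weights by $\eps$, but their exponents grow with $k$. The closest work is by Chatterjee and Velner~\cite{CV}. They characterize winning through one-dimension projections, and they play memoryless strategies in blocks, in the manner of Blackwell~\cite{Blackwell}. Their analysis gives an error of order $T^{-1/4}$ on the prefix of length $T$. Both of our upper bounds use their scheme. The cubic one combines it with an exponential potential, a standard tool in online learning~\cite{CL}. The quadratic one uses a polyhedral potential built from the weights of simple cycles, whose geometry is also central in~\cite{JLS}.

The cubic bound says that windows of size $\ell$ lose order $\ell^{-1/3}$. The same rate occurs in online learning with switching costs or adversaries with memory~\cite{ADT,CDS,DDKP}. The lower bounds there are statistical and rely on the learner not knowing the losses. Our games are deterministic and fully known to both players, so a different argument is needed. One ingredient is the familiar fact that $m$ foldings produce a sawtooth with $2^m$ pieces, used for instance by Telgarsky~\cite{Telgarsky}. The zero self-loop that delays the closing of a window comes from~\cite{CDRR}.

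\section{Preliminaries}

We denote the players by \PO{} and \PT. We write $\log$ for $\log_2$ and $\one$ for the all-ones vector.

\smallskip\noindent{\bf Games.}
A \emph{game} $G=(S_1,S_2,E,k,w)$ is a finite directed graph without dead ends, with states $S=S_1\uplus S_2$, weights $w\colon E\to\mathbb Z^k$, and an initial state. In a state of $S_i$, player $\mathcal P_i$ picks the next edge. We let $n=|S|$, and $W\ge1$ is the largest absolute weight. A \emph{play} is an infinite path. A \emph{strategy} picks edges as a function of the history, and is \emph{memoryless} if it only depends on the current state. The length of a finite path $\rho$ is its number of edges, and $w(\rho)$ is the sum of their weights. For $\eps>0$, let $w_\eps=w+\eps\one$.

\smallskip\noindent{\bf Objectives.}
A play satisfies the \emph{mean-payoff objective} if, in every dimension, the lim inf of the average weights of its prefixes is at least $0$. We call $G$ \emph{feasible} if \PO{} can ensure this from the initial state. Other thresholds reduce to $0$ by shifting the weights.

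A position $j$ of a play $s_0s_1\ldots$ is \emph{$(\eps,\ell)$-good} if for every dimension $t$ there is $l\in\{1,\dots,\ell\}$ with $w_\eps(s_j\ldots s_{j+l})(t)\ge0$. For threshold $-\eps\one$ and size $\ell$, the \emph{direct fixed window objective} of~\cite{CDRR} asks that all positions be good. The \emph{fixed window objective} asks this of all but finitely many positions. Let $\ldir_G(\eps)$ and $\ell_G(\eps)$ be the least $\ell$ for which \PO{} wins these objectives. Clearly $\ell_G(\eps)\le\ldir_G(\eps)$.

\smallskip\noindent{\bf Losses.}
A strategy of \PO{} has \emph{$\eps$-loss at most $K$} if every infix $\rho$ of every consistent play satisfies $w_\eps(\rho)\ge-K\one$. A \emph{hub} is an initial state that belongs to \PT{} and has a self-loop of weight zero.

\begin{lemma}\label{lem:loss}
Let $K>0$.
\begin{enumerate}
\item[(a)] Under a strategy with $(\eps/2)$-loss at most $K$, every infix of length at least $2K/\eps$ has average at least $-\eps$ in all dimensions. Hence $\ldir_G(\eps)\le\lceil2K/\eps\rceil$.
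\item[(b)] Suppose that from a hub, \PT{} can force a return to the hub along a path with a suffix $\rho$ such that $w_\eps(\rho)(t)\le-K$ for some $t$. Then $\ell_G(\eps)\ge K/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), an infix of length $l\ge2K/\eps$ has $w_\eps$-weight at least $-K+\eps l/2\ge0$ in each dimension.

For (b), let $\ell<K/\eps$. Player \PT{} forces such a return, takes the self-loop $\ell$ times, and repeats. Let $j$ be the last position of $\rho$ at which the running $w_\eps$-sum in dimension $t$ is maximal. The sum from $j$ is negative at all later positions of $\rho$, and at most $-K$ at its end. During the loops it is at most $-K+\eps\ell<0$. So each repetition contains a position that is not good.
\end{proof}

\smallskip\noindent{\bf Directions.}
Let $\Delta=\{\lambda\in\mathbb R_{\ge0}^k\mid\lambda\cdot\one=1\}$. A memoryless strategy of \PO{} is \emph{$\lambda$-safe} if every cycle consistent with it has non-negative weight for $\lambda\cdot w$. A path $\rho$ consistent with such a strategy splits into simple cycles and fewer than $n$ further edges, so
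\begin{equation}\label{eq:safe}
\lambda\cdot w(\rho)\ge-nW.
\end{equation}
We call $G$ \emph{safe} if \PO{} has a $\lambda$-safe strategy for every $\lambda\in\Delta$. The next lemma and its converse (Lemma~\ref{lem:converse}) are due to Chatterjee and Velner~\cite{CV}. We include short proofs.

\begin{lemma}\label{lem:region}
The restriction of a feasible game to the mean-payoff winning region of \PO{} is a safe game, and \PT{} cannot leave this region.
\end{lemma}

\begin{proof}
The objective is prefix-independent. Hence \PT{} cannot leave the region, and winning strategies of \PO{} stay in it. They ensure non-negative mean-payoff for $\lambda\cdot w$, since lim inf is superadditive. In a one-dimension mean-payoff game with real weights, \PO{} has a memoryless strategy that is optimal from all states~\cite{EM}. In the restricted game this strategy allows no negative cycle, as \PT{} could follow that cycle forever.
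\end{proof}

It therefore suffices to prove upper bounds for safe games.

\begin{remark}
For $k=1$, inequality~\eqref{eq:safe} gives $\ldir_G(\eps)\le\lceil nW/\eps\rceil$. This is the argument of~\cite[Lemma~2]{CDRR}. It is tight up to a constant for $\eps\le W/2$. Indeed, apply Lemma~\ref{lem:loss}(b) to a cycle through a hub with $\lfloor n/2\rfloor$ edges of weight $W$ followed by $\lfloor n/2\rfloor$ edges of weight $-W$.
\end{remark}

\section{Bounds for All Games}\label{sec:cubic}

In Sec.~\ref{sec:upper}, we show that cubic windows suffice. In Sec.~\ref{sec:lower}, we construct games that need them.

\subsection{Upper bound}\label{sec:upper}

\noindent{\bf Block strategies.}
Fix $\eps$ and cut the play into blocks of $L$ edges. Player \PO{} maintains a \emph{debt} $D\in\mathbb R^k_{\ge0}$, initially zero. After a block of weight $y$, the debt becomes
\begin{equation}\label{eq:debt}
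D'=\bigl(D-y-\tfrac{\eps L}{2}\one\bigr)^+,
\end{equation}
where the positive part is taken in each dimension. By induction, the $w_{\eps/2}$-weight of any sequence of consecutive blocks is at least minus the debt at its end. Any infix consists of such a sequence and at most two partial blocks. So if no entry of the debt ever exceeds $K$, the $(\eps/2)$-loss is at most $K+2LW$.

In each block, \PO{} plays a strategy that is safe for a direction favoring the dimensions with large debt.

\begin{lemma}\label{lem:upper}
Let $G$ be safe and $0<\eps\le W$. From every state, \PO{} has a strategy with $(\eps/2)$-loss at most $100\,nW(W/\eps)^2\ln(2k+2)$. This also holds for real weights in $[-W,W]$.
\end{lemma}

\begin{proof}
By scaling, assume $W=1$. Let $L=\lceil4n/\eps\rceil\le5n/\eps$ and $\eta=\eps/(18L)$. At the start of a block, put $x=\eta D$, $\nu(t)=e^{x(t)}-1$ and $Q=\sum_t\nu(t)$. During the block, \PO{} plays a $(\nu/Q)$-safe strategy, or any strategy if $Q=0$.

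Let $y$ be the weight of the block and $u=-\eta(y+\frac{\eps L}2\one)$, so that $x$ becomes $(x+u)^+$. We have $|u(t)|\le\frac32\eta L=\eps/12$. By~\eqref{eq:safe},
\[
\nu\cdot u\le\eta\,(n-\eps L/2)\,Q\le-\eta\,\eps L\,Q/4=-\eps^2Q/72 .
\]
Let $\varphi(z)=e^z-1-z$ and $\Phi=\sum_t\varphi(x(t))$. Then $\Phi\le Q$. Moreover $\varphi(z^+)\le\varphi(z)$ for all real $z$, and $e^z\le1+z+z^2$ for $|z|\le1$. So the new value of $\Phi$ satisfies
\[
\Phi'\le\Phi+\nu\cdot u+\sum_te^{x(t)}u(t)^2
\le\Phi-\frac{\eps^2}{72}Q+\frac{\eps^2}{144}(Q+k)
\le\Phi+\frac{\eps^2}{144}(k-\Phi).
\]
Initially $\Phi=0$, hence $\Phi\le k$ forever. Since $\varphi(z)\ge e^z/2-1$, we get $x(t)\le\ln(2k+2)$, that is, $D(t)\le18L\ln(2k+2)/\eps$. Adding $2L$, the loss is at most $20L\ln(2k+2)/\eps\le100\,n\ln(2k+2)/\eps^2$.
\end{proof}

\begin{lemma}\label{lem:converse}
Every safe game is feasible.
\end{lemma}

\begin{proof}
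Let $K_i$ be the bound of Lemma~\ref{lem:upper} for $\eps_i=W/i$. In phase $i=1,2,\ldots$, player \PO{} follows the strategy for $\eps_i$ during $\lceil i(K_1+\dots+K_{i+1})\rceil$ steps. Consider a prefix of length $T$ that ends in phase $i+1$. Then $K_1+\dots+K_{i+1}\le T/i$. Since $\eps_i\to0$, the weight of the prefix is at least $-T/i-o(T)$ in every dimension.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

We first describe the idea for two dimensions. The game proceeds in rounds. Each round moves a fixed large amount from one dimension to the other, and adds to both dimensions a payment that the players determine bit by bit. Player \PO{} operates in one of two \emph{modes}, and changing the mode costs a toll $C$. In every direction $\lambda$ one of the modes breaks even, so the game is feasible. But with $m$ bits, the right mode alternates about $2^m$ times as $\lambda$ varies.

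Player \PT{} bargains for a direction that follows the imbalance between the two dimensions. We show that \PO{} then loses a constant amount per round on average, whether or not he pays tolls, until the imbalance has order $4^mC$. This loss outweighs the slack $\eps$.

\smallskip\noindent{\bf The game.}
Fix integers $d\ge1$, $m\ge2$ and $C\ge1$, and let $M=2^m$. The game $G(d,m,C)$, shown in Fig.~\ref{fig:game}, has $2^d$ dimensions, indexed by $z\in\{-1,1\}^d$. Let $\chi_i$ be the vector with $\chi_i(z)=z_i$. Below, $i\in\{1,\dots,d\}$ and $b,h\in\{-1,1\}$. We call $b$ the \emph{mode}. Weights that are not mentioned are zero.
\begin{itemize}
\item The initial state $\hub$ belongs to \PT. It has a self-loop and an edge to each state $\sel_i$.
\item The state $\sel_i$ belongs to \PO{} and has edges to $\go_{i,1}$ and $\go_{i,-1}$.
\item The state $\go_{i,b}$ belongs to \PO. It has an edge to $(i,b,0,b)$ and an edge to a state $\toll$ shared by all $i$ and $b$. The only edge from $\toll$ goes to $\hub$ and has weight $-C\one$.
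\item For $0\le j\le m$, the state $(i,b,j,h)$ belongs to \PT{} if $h=1$ and to \PO{} if $h=-1$. For $j<m$, it has edges to both states $(i,b,j+1,\pm1)$, each of weight $h2^j\one$. The only edge from $(i,b,m,h)$ goes to $\fin_{i,b}$ and has weight $-2Mh\chi_i$.
\item The state $\fin_{i,b}$ belongs to \PT{} and has edges to $\go_{i,b}$ and $\hub$.
\end{itemize}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[->,>=stealth',font=\scriptsize,
 pa/.style={draw,circle,minimum size=9mm,inner sep=0pt},
 pb/.style={draw,rectangle,minimum size=8mm,inner sep=2pt}]
\node[pb] (hub) at (0,0) {$\hub$};
\node[pa] (sel) at (1.8,0) {$\sel_i$};
\node[pa] (go) at (3.6,0) {$\go_{i,1}$};
\node[pa] (toll) at (1.8,-1.8) {$\toll$};
\node[pb] (a0) at (5.4,0) {$0,+$};
\node[pb] (a1) at (7.4,0) {$1,+$};
\node[pa] (b1) at (7.4,-1.8) {$1,-$};
\node[pb] (a2) at (10.2,0) {$2,+$};
\node[pa] (b2) at (10.2,-1.8) {$2,-$};
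\node[pb] (fin) at (12.8,0) {$\fin_{i,1}$};
\path (hub) edge[loop left] (hub)
 (hub) edge (sel) (sel) edge (go) (go) edge (toll) (go) edge (a0)
 (toll) edge node[below left] {$-C\one$} (hub)
 (a0) edge node[above] {$\one$} (a1)
 (a0) edge node[below left] {$\one$} (b1)
 (a1) edge node[above] {$2\cdot\one$} (a2)
 (a1) edge node[pos=0.12,right=1mm] {$2\cdot\one$} (b2)
 (b1) edge node[pos=0.12,right=1mm] {$-2\cdot\one$} (a2)
 (b1) edge node[below] {$-2\cdot\one$} (b2)
 (a2) edge node[above] {$-8\chi_i$} (fin)
 (b2) edge node[below right] {$8\chi_i$} (fin)
 (fin.north) edge[bend right=10] (go.north)
 (fin.north) edge[bend right=16] (hub.north);
\end{tikzpicture}
\caption{The part of $G(d,2,C)$ for index $i$ and mode $1$. Circles belong to \PO{} and squares to \PT.}
\label{fig:game}
\end{figure}

A \emph{round} is a path from $\go_{i,b}$ through states $(i,b,j,h_j)$, $0\le j\le m$, to $\fin_{i,b}$, together with the next edge. Note that $h_0=b$. The weight of the round is
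\[
a\one-2Mh_m\chi_i,\qquad\text{where } a=\sum_{j=0}^{m-1}h_j2^j .
\]
For a real number $p$, called a \emph{price}, the \emph{$p$-score} of the round is $a-ph_m$.

\begin{lemma}\label{lem:round}
The following hold for rounds.
\begin{enumerate}
\item[(a)] For every real $p$, there is a mode in which \PO{} ensures a $p$-score at least $0$ by memoryless choices.
\item[(b)] If $p$ is an odd integer and $|p|<M$, then \PT{} can ensure a $p$-score at most $0$ in both modes.
\item[(c)] If $p=2c+1$ with $c\in\mathbb Z$, and a round in mode $b$ has $p$-score $0$, then $(-1)^ch_m=-b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let \PO{} maximize and \PT{} minimize the $p$-score. Define $q_m=-p$ and $q_j=2^j-|q_{j+1}|$. By backward induction, the value of the remaining score at $(i,b,j,h)$ is $hq_j$. Indeed, the owner of this state chooses between the values $\pm q_{j+1}$, which yields $h2^j-h|q_{j+1}|$. So the value of a round in mode $b$ is $bq_0$, and (a) follows.

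Under the hypothesis of (b), backward induction shows that $q_j$ is odd and $|q_j|<2^j$ for $1\le j\le m$. Hence $|q_1|=1$ and $q_0=0$.

For (c), we compute modulo $4$. We have $a\equiv b+2h_1\equiv-b$ and $p\equiv(-1)^c$. So $a=ph_m$ implies $-b\equiv(-1)^ch_m$, and both sides are $\pm1$.
\end{proof}

\begin{lemma}\label{lem:safe}
The game $G(d,m,C)$ is safe.
\end{lemma}

\begin{proof}
Let $\lambda\in\Delta$ and $p_i=2M\,\lambda\cdot\chi_i$. The weight for $\lambda\cdot w$ of a round with index $i$ is its $p_i$-score. Let $b_i$ be the mode given by Lemma~\ref{lem:round}(a) for $p_i$. Player \PO{} moves from $\sel_i$ to $\go_{i,b_i}$. From there he always starts a round, and plays it as in that lemma. From $\go_{i,-b_i}$ he moves to $\toll$.

Under this strategy, $\toll$ and the states with index $i$ and mode $-b_i$ lead inevitably to $\hub$ and cannot be reached from it. So they lie on no cycle. Every cycle thus consists of zero edges and of rounds with non-negative score.
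\end{proof}

\smallskip\noindent{\bf The strategy of \PT.}
An \emph{$i$-stage} is a path from $\hub$ to $\hub$ of the following form. Player \PT{} moves to $\sel_i$. After each round he either returns to $\go_{i,b}$, or moves to $\hub$ and ends the stage. After each toll he either returns to $\sel_i$ or ends the stage. The \emph{size} of a stage is its number of rounds plus $C$ times its number of tolls. The next lemma is the core of the lower bound.

\begin{lemma}\label{lem:stage}
For each $i$, player \PT{} can force a finite $i$-stage with the following property. If $N$ is its size, there is a sign $s$ such that its weight in every dimension $z$ with $z_i=s$ is at most
\[
-\frac{M^2C}{2}-\frac N4+\frac C2 .
\]
\end{lemma}

\begin{proof}
During the stage, let $N$ be the current size and $X$ the sum of the values $h_m$ of the completed rounds. Let $Y$ be the sum of their values $a$, minus $C$ for each toll. The weight so far is $Y\one-2MX\chi_i$. Put
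\[
B=MC/2\qquad\text{and}\qquad p(X)=2\lfloor X/C\rfloor+1 .
\]
Player \PT{} ends the stage as soon as $|X|=B$ or $N\ge4MB$. This happens eventually, since each round and each toll increases $N$. Until then $|X|<B$, and so $|p(X)|<M$. In each round, \PT{} uses Lemma~\ref{lem:round}(b) to ensure $a\le p(X)h_m$, where $X$ is the value before the round.

We define two functions on the integers of $[-B,B]$. The first is given by $\Psi(0)=0$ and
\[
\Psi(X+1)-\Psi(X)=\tfrac12\bigl(p(X)+p(X+1)\bigr).
\]
These increments lie in $[-M,M]$, so $\Psi(X)\le M|X|$. For $h=\pm1$, we have
\begin{equation}\label{eq:psi}
\Psi(X+h)-\Psi(X)=h\,p(X)+\begin{cases}0&\text{if }p(X+h)=p(X),\\1&\text{otherwise.}\end{cases}
\end{equation}
The second function, $\theta(X)\in[0,C]$, is the distance from $X$ to the nearest multiple of $2C$. It has slope $(-1)^c$ on $[cC,(c+1)C]$. With $b$ the mode most recently chosen, consider the potential
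\[
P=2\bigl(\Psi(X)-Y\bigr)-b\,\bigl(\theta(X)-C/2\bigr).
\]

\emph{Each round increases $P$ by at least $1$.} Let $h=h_m$, and let $g$ be the increase of $\Psi(X)-Y$. By~\eqref{eq:psi}, $g$ is the non-negative integer $h\,p(X)-a$, plus $1$ if the price changes. If $g\ge1$, then $P$ increases by at least $2-1$, because $\theta$ changes by at most $1$. If $g=0$, then the score is $0$ and $c=\lfloor X/C\rfloor$ does not change. So $\theta$ changes by $(-1)^ch$, which equals $-b$ by Lemma~\ref{lem:round}(c). Then $P$ increases by $b^2=1$.

\emph{Each toll increases $P$ by at least $C$.} The toll adds $2C$ to the first term of $P$. A subsequent change of mode alters the second term by at most $C$.

The first term of $P$ is initially $0$, and the second always lies in $[-C/2,C/2]$. Hence $2(\Psi(X)-Y)\ge N-C$ at the end of the stage, and so $Y\le M|X|-N/2+C/2$. Let $s$ be the sign of $X$, chosen arbitrarily if $X=0$. In the dimensions with $z_i=s$, the weight is
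\[
Y-2M|X|\le-\Bigl(M|X|+\frac N4\Bigr)-\frac N4+\frac C2 .
\]
By the stopping rule, $M|X|+N/4\ge MB=M^2C/2$.
\end{proof}

We will use this lemma in variants of the game where a stage of size $N$ has at most $7mN+2$ edges. Adding $\eps\le1/(28m)$ to every edge then adds at most $N/4+C/2$ to the weight of the stage. In the dimensions with $z_i=s$, the shifted weight is therefore at most
\begin{equation}\label{eq:stage}
-M^2C/2+C\le-M^2C/4 .
\end{equation}

\smallskip\noindent{\bf Choice of parameters.}
To obtain the right dependence on $n$, we spread the large weights over paths.

\begin{lemma}\label{lem:lower}
Let $k\ge2$, $0<\delta\le1/112$ and $n\ge72\log k\log(1/\delta)$. There is a feasible game $G$ with $k$ dimensions and at most $n$ states such that $\ell_G(\delta W)\ge10^{-5}\,n\,\delta^{-3}\log k$, where $W$ is its largest absolute weight.
\end{lemma}

\begin{proof}
Let $d=\lfloor\log k\rfloor$ and $H=\lfloor n/2\rfloor$. Let $m\ge2$ be the largest integer with $28\cdot2^m\le1/\delta$, so that $M>1/(56\delta)$. Let $r$ be the power of two with $m\le r<2m$. Put $W=M/r$, an integer power of two, and $C=HW$.

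In $G(d,m,C)$, each weight vector of maximum norm greater than $W$ has all its entries equal to $\pm cW$ for one integer $c$. Replace the corresponding edge by a path of $c$ edges of equal weight. Add $k-2^d$ dimensions with weight zero. The resulting game $G$ has largest absolute weight $W$. Its cycles have the same weights as before, so it is feasible by Lemmas~\ref{lem:safe} and~\ref{lem:converse}.

The toll path has $H$ states, not counting $\hub$. Each pair $(i,b)$ contributes $2m+4$ original states and at most $4r+4r$ new ones, hence at most $18m-4$. So $G$ has at most $1+H+d+2d(18m-4)\le H+36dm\le n$ states.

A round has at most $1+(m+r)+2r+1\le7m$ edges. A toll, with the way back to a state $\go_{i,b}$, takes $H+3\le7mC$ edges. So a stage of size $N$ has at most $7mN+2$ edges. Also, $\eps=\delta W\le1/(28r)\le1/(28m)$. Thus~\eqref{eq:stage} applies.

Player \PT{} plays the stages of Lemma~\ref{lem:stage} for $i=1,\dots,d$ in turn, and obtains signs $s_1,\dots,s_d$. The dimension $z=(s_1,\dots,s_d)$ loses in all of these stages, so its total $w_\eps$-weight is at most $-dM^2C/4$. By Lemma~\ref{lem:loss}(b),
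\[
\ell_G(\eps)\ge\frac{dM^2HW}{4\delta W}\ge\frac{\log k}{2}\cdot\frac n3\cdot\frac1{4\cdot56^2\,\delta^3}\ge10^{-5}\,n\,\delta^{-3}\log k .
\]
\end{proof}

\smallskip\noindent{\bf All games: summary.}
Lemmas~\ref{lem:loss}(a), \ref{lem:region}, \ref{lem:upper} and~\ref{lem:lower} give our main theorem.

\begin{theorem}\label{thm:cubic}
(a) Every feasible game $G$ with $n$ states and $k$ dimensions satisfies, for all $0<\delta\le1$,
\[
\ldir_G(\delta W)\le\bigl\lceil200\,n\,\delta^{-3}\ln(2k+2)\bigr\rceil .
\]
(b) For all $k\ge2$, $0<\delta\le1/112$ and $n\ge72\log k\log(1/\delta)$, some feasible game $G$ with at most $n$ states and $k$ dimensions satisfies
\[
\ell_G(\delta W)\ge10^{-5}\,n\,\delta^{-3}\log k .
\]
\end{theorem}

Shifting the weights yields the multi-dimension version of~\cite[Lemma~2(b)]{CDRR}. It also yields a bound for \emph{energy games}, where \PO{} must keep an initial credit plus the running sum non-negative in all dimensions.

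\begin{corollary}\label{cor:margin}
Let $k\ge2$, and suppose that \PO{} can ensure lim-inf mean-payoff at least $\eps>0$ in all dimensions. Then he wins the direct fixed window objective for threshold zero with size $O(n(W/\eps)^3\log k)$. He also wins the energy game with initial credit $O(nW(W/\eps)^2\log k)$ in each dimension. Both bounds are attained, up to absolute constants, by shifts of the games of Theorem~\ref{thm:cubic}(b) with rational $\delta$.
\end{corollary}

\begin{proof}
For the upper bounds, apply Lemmas~\ref{lem:region}, \ref{lem:upper} and~\ref{lem:loss}(a), which do not use integrality, to the weights $w-\eps\one\in[-2W,2W]^k$. For the lower bounds, give the game of Lemma~\ref{lem:lower} the weights $w_\eps$. It has margin $\eps$ and weights bounded by $2W$, and it needs windows of size $\ell_G(\eps)$ for threshold zero. Moreover, \PT{} forces a prefix of weight at most $-dM^2HW/4=-\Omega(nW\delta^{-2}\log k)$ in some dimension. Scaling the weights to integers preserves both statements.
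\end{proof}

\section{Bounds for a Fixed Game}\label{sec:fixed}

The games of Sec.~\ref{sec:lower} depend on the error. We now fix the game and let $\eps$ tend to zero. We show that the worst exponent is then $2$, and that the constant in front of $\eps^{-2}$ can be exponential.

\smallskip\noindent{\bf Fixed game: upper bound.}
Whether a strategy is $\lambda$-safe depends only on the signs of $\lambda\cdot v$, where $v$ ranges over the weights of simple cycles. We use a potential that is a maximum of finitely many affine functions, each given by a direction. It is designed so that directions that nearly attain the maximum never have opposite signs on a simple cycle. One memoryless strategy is then safe for all of them, which removes the second-order term in the proof of Lemma~\ref{lem:upper}.

\begin{lemma}\label{lem:quad}
Let $G$ be safe and $0<\eps\le W$. Then \PO{} has a strategy with $(\eps/2)$-loss at most $24\,n\,(3kn^2W^2)^k\,W^2/\eps$.
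\end{lemma}

\begin{proof}
Let $V\subseteq\{-nW,\dots,nW\}^k$ be the set of weights of simple cycles. Put
\[
f(\lambda)=\sum_{v\in V}|\lambda\cdot v|,\qquad F=nW(2nW+1)^k,\qquad\kappa=\frac1{k!\,(nW)^{k-1}} .
\]
On $\Delta$ we have $0\le f\le F$, and moving mass $\xi$ from one coordinate to another changes $f$ by at most $2F\xi$.

The hyperplanes $\lambda\cdot v=0$, for $0\ne v\in V$, cut $\Delta$ into polytopes on which $f$ is linear. Let $\Lambda$ be the finite set of their vertices. Each $\lambda\in\Lambda$ is the unique solution of $\lambda\cdot\one=1$ and $k-1$ equations of the form $\lambda\cdot v=0$ or $\lambda(t)=0$. By Cramer's rule, its entries have a common denominator of at most $1/\kappa$. So for $\lambda\in\Lambda$ and $v\in V$, either $\lambda\cdot v=0$ or $|\lambda\cdot v|\ge\kappa$.

We use blocks of length $L=\lceil2nW/\eps\rceil\le3nW/\eps$ and the debt~\eqref{eq:debt}. Let $\beta=2LW/\kappa$ and
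\[
g_D(\lambda)=\lambda\cdot D-\beta f(\lambda),\qquad\Phi(D)=\max_{\lambda\in\Delta}g_D(\lambda).
\]
The maximum is attained in $\Lambda$. Call $\lambda\in\Lambda$ \emph{active} if $g_D(\lambda)\ge\Phi(D)-LW$.

\emph{Some strategy is safe for all active directions.} Suppose that $\lambda\cdot v>0>\mu\cdot v$ for active $\lambda,\mu$ and some $v\in V$. All terms of $f$ are convex. At $(\lambda+\mu)/2$, the term of $v$ is smaller by at least $\kappa$ than the average of its values at $\lambda$ and $\mu$. Hence
\[
g_D\bigl((\lambda+\mu)/2\bigr)\ge\Phi(D)-LW+\beta\kappa>\Phi(D),
\]
which is impossible. Now let $\bar\lambda$ be the average of the active directions, and take a $\bar\lambda$-safe strategy. If a consistent simple cycle were negative for one active direction, it would be positive for another, which we have just excluded. So the strategy is safe for every active direction. Player \PO{} follows it during the block.

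\emph{The bound $\Phi\le2\beta F$ is invariant.} It holds for $D=0$. Let $y$ be the weight of a block, $D'$ the new debt, and $\mu\in\Lambda$ a maximizer of $g_{D'}$. There are two cases.
\begin{enumerate}
\item Some $t$ has $\mu(t)>0$ and $D'(t)=0$. Moving the mass $\mu(t)$ to another coordinate $t'$ does not increase $g_{D'}$, so $D'(t')\le2\beta F$. This holds for all $t'$, hence $\Phi(D')\le2\beta F$.
\item Otherwise the positive part in~\eqref{eq:debt} has no effect on the support of $\mu$, and $\Phi(D')=g_D(\mu)-\mu\cdot y-\eps L/2$. If $\mu$ is active, then $-\mu\cdot y\le nW\le\eps L/2$ by~\eqref{eq:safe}. If not, then $g_D(\mu)<\Phi(D)-LW$ and $-\mu\cdot y\le LW$. Either way $\Phi(D')\le\Phi(D)$.
\end{enumerate}
Evaluating $g_D$ at the unit vectors gives $D(t)\le3\beta F$ for all $t$. So the loss is at most $3\beta F+2LW\le4\beta F\le24nW^2F/(\kappa\eps)$. Finally, $F/\kappa=k!\,(nW)^k(2nW+1)^k\le(3kn^2W^2)^k$.
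\end{proof}

\smallskip\noindent{\bf Fixed game: lower bounds.}
Two modes and a toll, without the bargaining over bits, already force quadratic windows.

\begin{lemma}\label{lem:six}
There is a feasible game $G$ with six states, two dimensions and weights in $\{-1,0,1\}$ such that $\ell_G(\eps)\ge1/(100\eps^2)$ for all $0<\eps\le1/25$.
\end{lemma}

\begin{proof}
Player \PT{} owns $\hub$ and $u_b$, and \PO{} owns $\sel$ and $v_b$, for $b=\pm1$. The edges $\hub\to\hub$, $\hub\to\sel$, $\sel\to u_b$, $u_b\to\hub$ and $u_b\to v_b$ have weight zero. The edge $v_b\to u_b$ has weight $(b,-b)$, and the toll edge $v_b\to\sel$ has weight $(-1,-1)$. Given $\lambda$, choose $b$ with $\lambda\cdot(b,-b)\ge0$. The strategy $\sel\to u_b$, $v_b\to u_b$, $v_{-b}\to\sel$ is $\lambda$-safe. So the game is feasible.

Let $K=\lfloor1/(25\eps)\rfloor\ge1/(50\eps)$. Player \PT{} leaves the hub. He returns to it at the first visit of a state $u_b$ where the $w_\eps$-weight since the hub is at most $-K$ in some dimension. Suppose that there is no such visit within $25K^2$ steps.

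At a visit of $u_{\pm1}$ at time $T\le25K^2$, the weight has the form $(X-\tau,-X-\tau)$, where $\tau$ counts the tolls. Thus $|X|+\tau<K+\eps T\le2K$. So there are at most $2K-1$ tolls, each taking three steps. In each of the at most $2K$ stretches without a toll, $X$ is strictly monotone from visit to visit, so the stretch has fewer than $4K$ cycles of two steps. Hence $T\le2+3(2K-1)+16K^2<22K^2$. But visits are at most three steps apart, so the last one has $T\ge25K^2-2\ge22K^2$, a contradiction.

Therefore \PT{} returns to the hub with $w_\eps$-weight at most $-K+\eps\le-K/2$ in some dimension. Lemma~\ref{lem:loss}(b) gives the claim.
\end{proof}

The constant in Lemma~\ref{lem:quad} is exponential in $k$. To show that this is unavoidable, we write the weights of $G(1,m,C)$ in binary, with one dimension per bit, and let \PO{} propagate the carries.

\begin{lemma}\label{lem:unit}
For every $m\ge2$, there is a feasible game $G_m$ with $12m+19$ states, $m+3$ dimensions and weights in $\{-1,0,1\}$ such that, for $\eps=1/(112\,m\,2^m)$,
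\[
\ell_{G_m}(\eps)\ge\frac{4^m}{8\eps}=\frac{\eps^{-3}}{8\,(112\,m)^2}.
\]
\end{lemma}

\begin{proof}
Start from $G=G(1,m,2M)$, and call its two dimensions \emph{main}. Add $m+1$ auxiliary dimensions with unit vectors $e_0,\dots,e_m$. Let $e_{m+1}$ be $1$ in both main dimensions and $0$ elsewhere. We obtain $G_m$ by two changes.
\begin{itemize}
\item The weights $h2^j\one$, $-2Mh\chi_1$ and $-2M\one$ become $he_j$, $-h\chi_1$ and $-e_{m+1}$, respectively. Here $\chi_1$ is zero in the auxiliary dimensions.
\item Just before each state $\fin_{1,b}$, we insert \emph{carry steps} $j=0,\dots,m$, in this order. In step $j$, player \PO{} picks $c\in\{-1,0,1\}$ and follows a path of two edges with weights $-ce_j$ and $-ce_j+ce_{j+1}$. Each step uses four states.
\end{itemize}
Let $\pi\colon\mathbb R^{m+3}\to\mathbb R^2$ be the linear map that multiplies the main dimensions by $2M$ and sends $e_j$ to $2^j\one$ for $0\le j\le m$. Then $\pi(e_{m+1})=2^{m+1}\one$. So $\pi$ sends the weight of each carry step to zero, and every other weight to the original weight in $G$.

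We first show that $G_m$ is feasible. Player \PO{} follows a mean-payoff winning strategy of $G$. In carry step $j$, he picks $c$ so that the running sum in auxiliary dimension $j$ returns to $\{-1,0,1\}$. This is possible, because by induction that sum lies in $[-3,3]$ before the step. The auxiliary sums thus stay bounded. Hence the main sums differ by a bounded amount from $1/(2M)$ times the sums in the corresponding play of $G$. So all dimensions have non-negative lim-inf mean-payoff.

For the lower bound, \PT{} plays a stage $\rho$ as in Lemma~\ref{lem:stage}. A round has $3m+5\le7m$ edges, and a toll with the way back has four. So a stage of size $N$ has at most $7mN+2$ edges. Each coordinate of $\pi$ has non-negative coefficients with sum $4M-1$, and $(4M-1)\eps\le1/(28m)$. By~\eqref{eq:stage} with $C=2M$, some coordinate of $\pi(w_\eps(\rho))$ is at most $-M^3/2$. Hence some entry of $w_\eps(\rho)$ is at most $-M^2/8$, and Lemma~\ref{lem:loss}(b) applies.
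\end{proof}

\smallskip\noindent{\bf Fixed game: summary.}
For $\alpha<3$, Lemma~\ref{lem:unit} gives $\eps^\alpha\,\ell_{G_m}(\eps)=\Omega(2^{(3-\alpha)m}/m^2)$. Together with Lemmas~\ref{lem:loss}(a), \ref{lem:region}, \ref{lem:quad} and~\ref{lem:six}, this proves the following.

\begin{theorem}\label{thm:quadratic}
(a) Every feasible game $G$ satisfies, for all $0<\eps\le W$,
\[
\ldir_G(\eps)\le\bigl\lceil48\,n\,(3kn^2W^2)^k\,(W/\eps)^2\bigr\rceil .
\]
(b) Some feasible game with six states and two dimensions has $\ell_G(\eps)=\Theta(\eps^{-2})$ as $\eps\to0$.

\noindent(c) For every $k\ge5$, there is a feasible game with $k$ dimensions, $O(k)$ states and weights in $\{-1,0,1\}$ with the following property. If $\alpha<3$ and $\ell_G(\eps)\le\Gamma\eps^{-\alpha}$ for all $0<\eps\le1$, then $\Gamma=\Omega(2^{(3-\alpha)k}/k^2)$.
\end{theorem}

\section{Discussion}

\noindent{\bf Conclusion.}
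Window objectives approximate mean-payoff in any number of dimensions, with windows of size polynomial in $n$, $W/\eps$ and $\log k$. This contrasts with the non-primitive recursive sizes that exact thresholds may need~\cite{CDRR}. The linear dependence on $1/\eps$ is however specific to one dimension. From two dimensions on, the optimal exponent is $3$ for bounds that depend only on $n$, $k$ and $W/\eps$ and are polynomial in them. It is $2$ when the constant may depend on the game.

\smallskip\noindent{\bf Future work.}
Two questions remain. First, we have not determined the worst-case size when $\delta$ is so small that $n<72\log k\log(1/\delta)$. Second, one may ask which growth rates occur for individual games. If $\ell_G(\eps)<1/\eps$ for some $\eps$, then the closing windows have integer weight greater than $-1$, so the same size works for threshold zero. Hence for each feasible game, $\ell_G(\eps)$ is either bounded or lies between $1/\eps$ and $O(\eps^{-2})$. We do not know exactly which rates in this range are realized.

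\end{document}
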